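# A SHORT CONVERGENCE PROOF FOR THE PARTIAL PROXIMAL METHOD WITH A STRONGLY CONVEX BLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof of Theorem 3.1 of [Ha, 1981] is given. The theorem concerns a solvable, finite-dimensional convex program whose objective is $\theta(x)+\phi(v)$, with $\theta$ strongly convex. It asserts that exact proximal steps which regularize only $v$, with parameters bounded away from zero, converge to an optimal solution. We show that, in one fixed weighted norm, the distance from the whole iterate $(x^k,v^k)$ to each optimal solution never increases. The inequality that shows this also drives the objective to its minimum, and the theorem follows. No subgradients, auxiliary lemmas or earlier convergence theorems are used.

AMS Subject Classifications: 90C25, 65K05.

Key words: Partial Proximal Method, Strong Convexity, Fejér Monotonicity.

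## SIGNIFICANCE AND EXPLANATION

Proximal methods add a quadratic term to a convex objective in order to make each subproblem strongly convex. If the objective is strongly convex in some variables to begin with, those variables can be left out of the added term, and the subproblems may become cheaper. The usual convergence proofs then have two stages, one for the regularized variables and one for the others.

This note shows that one stage is enough. The objective supplies curvature in one group of variables, and the added term supplies it in the other. If distance is measured with the two curvatures together, the method is as easy to analyze as the ordinary proximal method.

## 1. Introduction

Consider the convex program

$$\min_{z=(x,v)\in C}\ f(z):=\theta(x)+\phi(v), \tag{1.1}$$

where $C\subset\mathbb R^n\times\mathbb R^m$ is nonempty, closed and convex, and $\theta$ and $\phi$ are real-valued, closed (lower semicontinuous) and convex. We assume that the minimum is attained. We also assume that $\theta$ is strongly convex with modulus $\alpha>0$, that is,

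$$\theta((1-t)x+tx')\le(1-t)\theta(x)+t\theta(x')-\tfrac{\alpha}{2}\,t(1-t)\|x-x'\|^2 \tag{1.2}$$

for all $x,x'$ and $0<t<1$. Here $\|\cdot\|$ is the Euclidean norm. The set of optimal solutions may be unbounded.

Given a point $v^0$ and numbers $\mu_k\ge\mu>0$, the partial proximal method computes

$$z^{k+1}=(x^{k+1},v^{k+1}):=\underset{(x,v)\in C}{\operatorname{argmin}}\ \ \theta(x)+\phi(v)+\frac1{2\mu_k}\|v-v^k\|^2 . \tag{1.3}$$

Its convergence was proved in [Ha, 1981], where it serves as the second level of a decomposition algorithm for quadratic programs. More general partial and semidefinite proximal methods have been studied since (see [Ha, 1990], [Bertsekas and Tseng, 1994], [Bredies et al., 2022], [Tang and Toh, 2023] and [Li, Rockafellar and Sun, 2026]). The customary analysis controls $v^k$ first and recovers $x^k$ afterwards. We avoid the second stage by changing the norm.

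The devices we use are known. The closest argument is the subgradient-free proof for the ordinary proximal method in [Bačák, 2013], whose comparison along a segment we follow. Absorbing partial strong convexity into the metric is an idea used in [Valkonen and Pock, 2015] and [Valkonen, 2017]. The curvature of the objective is also added to a semidefinite proximal term in the convergence conditions of [Fazel et al., 2013]. Our contribution is to combine these devices so that Ha's theorem, under its original hypotheses, follows from the single inequality (3.3).

Section 2 recalls the ordinary method and the earlier routes to the theorem. Section 3 contains the proof and uses nothing from Section 2. Section 4 gives an example and a comparison.

## 2. The ordinary proximal method ([Rockafellar, 1976])

Suppose that $x$ is absent, that the optimal value is zero, and that $\bar v$ is optimal. Then (1.3) is the ordinary proximal method, and it satisfies

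$$\|v^{k+1}-\bar v\|^2+2\mu_k f(v^{k+1})\le\|v^k-\bar v\|^2 \tag{2.1}$$

(see [Güler, 1991] or inequality (7) of [Bačák, 2013]). In particular the distance to each optimal solution is nonincreasing. This property is called Fejér monotonicity, and it is the standard way of passing from one optimal cluster point to convergence of the whole sequence ([Combettes, 2001]).

When $x$ is present, the proof in [Ha, 1981] begins with a lemma: the map $v^k\mapsto v^{k+1}$ is firmly nonexpansive. This is derived from the sum rule and monotonicity for subdifferentials. The proof then shows in turn that $v^k$ is bounded, that $v^{k+1}-v^k\to0$, that $x^k$ is bounded, that a cluster point is optimal, that $v^k$ converges, and that $x^k$ has only one cluster point.

The shortest other route known to us is to eliminate $x$ (compare Section 4.2.1 of [Li, Rockafellar and Sun, 2026]). One verifies that

$$p(v):=\inf\{f(x,v)\mid (x,v)\in C\}$$

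is closed, proper and convex, and that $\{v^k\}$ is its proximal sequence. One then applies the convergence theorem for the ordinary method and proves separately that $x^k$ converges.

We shall instead prove an inequality like (2.1) directly for the pair $(x^k,v^k)$.

## 3. A proof of convergence for the method (1.3)

**Theorem 3.1** ([Ha, 1981])

*Let $C\subset\mathbb R^n\times\mathbb R^m$ be nonempty, closed and convex. Let $\theta$ and $\phi$ be real-valued closed convex functions, with $\theta$ strongly convex, and suppose that (1.1) has an optimal solution. If $\mu_k\ge\mu>0$ for all $k$, then for every $v^0$ the sequence (1.3) is well defined and converges to an optimal solution of (1.1).*

**Proof**

Subtract a constant from $\theta$ so that $\min_C f=0$, and let $\bar z=(\bar x,\bar v)$ be any optimal solution. With $\alpha$ as in (1.2), define a norm and a function by

$$\|z\|_*^2:=\alpha\mu\|x\|^2+\|v\|^2,\qquad g_k(z):=2\mu_kf(z)+\|v-v^k\|^2 . \tag{3.1}$$

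Step (1.3) minimizes $g_k$ over $C$, and $g_k\ge2\mu f\ge0$ on $C$. The part of $g_k$ depending on $x$ has modulus $2\alpha\mu_k\ge2\alpha\mu$. The part depending on $v$ is a convex function plus $\|v-v^k\|^2$, so it has modulus $2$. Adding the two convexity inequalities gives, for $z,z'\in C$ and $0<t<1$,

$$g_k((1-t)z+tz')\le(1-t)g_k(z)+t\,g_k(z')-t(1-t)\|z-z'\|_*^2 . \tag{3.2}$$

*The steps are well defined.* With $t=\frac12$ and $z'=\bar z$, (3.2) gives $g_k(z)\ge\frac12\|z-\bar z\|_*^2-g_k(\bar z)$ on $C$. Thus the lower semicontinuous function $g_k$ has compact level sets in $C$ and attains its minimum there. The minimizer is unique by (3.2).

*The basic inequality.* Take $z=z^{k+1}$ and $z'=\bar z$ in (3.2). The left side is at least $g_k(z^{k+1})$, because $C$ is convex. Rearranging and dividing by $t$, we obtain

$$(1-t)\|z^{k+1}-\bar z\|_*^2+g_k(z^{k+1})\le g_k(\bar z)=\|v^k-\bar v\|^2 .$$

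Let $t\to0$, and use $g_k\ge 2\mu f$ and $\|v\|\le\|z\|_*$. For all $k\ge1$,

$$\boxed{\ \|z^{k+1}-\bar z\|_*^2+2\mu f(z^{k+1})\le\|z^k-\bar z\|_*^2 .\ } \tag{3.3}$$

*Convergence.* Since $f\ge0$ on $C$, summing (3.3) shows that $\{z^k\}$ is bounded and that $\sum_k f(z^k)<\infty$. Hence a subsequence converges to some $z^*\in C$, and $f(z^*)\le\lim_k f(z^k)=0$. So $z^*$ is optimal, and (3.3) holds with $\bar z=z^*$. The sequence $\|z^k-z^*\|_*$ is then nonincreasing and has a subsequence tending to zero. Therefore $z^k\to z^*$. ∎

**Remark**

In the second-level problem (3.5) of [Ha, 1981], $\phi$ is linear and $\theta(x)=\frac12\sum_i\langle x_i,(C_i+\lambda^{-1}I)x_i\rangle$, with $\lambda>0$ and each $C_i$ positive semidefinite. One may take $\alpha=1/\lambda$, which gives $\|z\|_*^2=(\mu/\lambda)\|x\|^2+\|v\|^2$. The weight is simply the ratio of the two proximal parameters of that algorithm.

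## 4. An example and comparison of proofs

The weight in (3.1) cannot be dropped, since the Euclidean distance to the solution may increase. Take $n=m=1$ and

$$\theta(x)=\frac{x^2}{16},\qquad\phi(v)=|v|,\qquad C=\{(x,v)\mid x\ge2|v-1|\},\qquad\mu_k=\mu=1 .$$

Here $\alpha=1/8$. For fixed $v$ the best feasible $x$ is $2|v-1|$, with objective value $|v|+\frac14(v-1)^2$. Hence the unique optimal solution is $\bar z=(2,0)$. For $v^k\ge0$, step (1.3) becomes

$$v^{k+1}=\max\Big\{0,\ \frac{2v^k-1}{3}\Big\},\qquad x^{k+1}=2|v^{k+1}-1| .$$

Table 4.1 lists the exact iterates from $v^0=7/2$. The Euclidean distance grows between $k=1$ and $k=2$, while the weighted distance decreases.

| $k$ | $z^k$ | $f(z^k)-f(\bar z)$ | $\Vert z^k-\bar z\Vert^2$ | $\Vert z^k-\bar z\Vert_*^2$ |
|---|---|---|---|---|
| 1 | $(2,\,2)$ | $2$ | $4$ | $4$ |
| 2 | $(0,\,1)$ | $3/4$ | $5$ | $3/2$ |
| 3 | $(4/3,\,1/3)$ | $7/36$ | $5/9$ | $1/6$ |
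| 4 | $(2,\,0)$ | $0$ | $0$ | $0$ |

Table 4.1 Iterates of the Example

Table 4.2 compares the proof with the two routes described in Section 2.

| Ingredient | [Ha, 1981] | Elimination of $x$ | Section 3 |
|---|---|---|---|
| Preliminary result | Firm nonexpansiveness, via subdifferentials | Properties of $p$ | None |
| Convergence theorem for the ordinary method | Not used | Used | Not used |
| Separate argument for $x^k$ | Boundedness, then uniqueness of the cluster point | Recovery from $v^k$ | None |

Table 4.2 Ingredients of the Three Proofs

If $x$ is deleted from Section 3, what remains is the standard direct proof for the ordinary method, with the same steps. The passage to the partial method thus costs only the term $\alpha\mu\|x\|^2$ in the norm. The elimination route, written out in full, needs a proof for the ordinary method and also the work before and after it.

This comparison concerns Theorem 3.1 only. The later papers cited in Section 1 also treat monotone operators, inexact steps or objectives without a strongly convex block, and we make no claim about those results.
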